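# Near Instance-Optimal Aggregation Queries on Markov Streams with an Expensive Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Systems that aggregate over video or text streams save calls to an expensive model (the "oracle") by stratifying records with a cheap proxy. Their analyses compare one stratified design with another. They leave open how few calls an arbitrary algorithm needs when neighboring records are dependent.

We answer this question, up to logarithmic factors, for bounded SUM and COUNT queries when the oracle outputs form a finite-state Markov chain given the proxy scores. The chain need not be stationary. Our one-pass algorithm, BridgeSum, estimates the total of an $n$-record window to within $\varepsilon n$ with probability $1-\delta$ on *every* stream. Suppose the stream comes from an unknown member $P$ of a given finite family $\mathcal M$ of Markov models. Then, for constant $\delta$, the expected number of oracle calls is

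$$O(\log n)\cdot \mathrm{OPT}_P+O\Big(\varepsilon^{-1}\log^{3/2}n\,\sqrt{\log(n|\mathcal M|)}\Big).$$

Here $\mathrm{OPT}_P$ is the least expected cost of any algorithm that is accurate on every stream, even one that knows $P$ and has random access. For families of polynomial size, the competitive ratio is $O(\log^2 n)$. The sampling rule is Neyman allocation with each variance replaced by a Gittins index. We also show that the additive term is necessary up to logarithmic factors, and that the bound fails for general non-Markov families.

## 1 Introduction

Counting the frames of a traffic feed that contain a bus requires an object detector that is too costly to run on every frame. Query systems therefore run this oracle on a sample and use a cheap proxy to guide the sampling [1, 2].

Russo et al. [3] brought this approach to streams with InQuest. It cuts the stream into windows, stratifies each window by proxy score, and learns the Neyman allocation [4] from earlier windows. On stationary streams, they bound its mean squared error by $O(1/N)$ for $N$ calls per window. They also observe that InQuest beats a batch algorithm that sees all proxy scores in advance, and they attribute this to similarity between records that are close in time.

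That observation raises a question that an analysis of allocations cannot answer. *How much is temporal dependence worth, and which algorithm extracts all of it?* Under dependence, a label also tells us about the record's neighbors. An algorithm can bisect to locate a change, follow a clue to a rare burst, or sample records whose errors cancel. Stratified designs are then too narrow a benchmark.

In this work we compare against all algorithms whose accuracy guarantee holds on every stream. We use a probabilistic model only to measure cost, so a wrong model can waste oracle calls but cannot invalidate the answer. Our contributions are as follows.

1. We derive the exact optimal allocation for a class of bisection designs on any finite-state Markov stream (Proposition 1).
2. We show that every algorithm that is accurate on all streams can be converted into such a design, with a logarithmic factor and an additive overhead in cost (Theorem 2). This is the main step.
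3. We give a one-pass algorithm that learns the model from a finite family, certifies its own answer, and attains the bound in the abstract (Theorem 1).
4. We prove polynomial separations from designs fixed in advance, and limits on how far the main theorem can be improved (Section 5).

The results are theoretical. The constants are large, and we report no experiments.

## 2 Overview and Query Semantics

### 2.1 Overview

**Target setting.** We process one tumbling window of known length. We cover SUM and COUNT with or without a predicate, and AVG without a predicate. A filtered AVG is a ratio of two such queries, but we claim no optimality for the ratio. The user sets an error target, whereas InQuest's user sets a budget. Sampled records wait in a reservoir, and the oracle runs when the window closes.

**Proxies.** Proxy scores are free to compute and store, and we treat them as fixed. A *model* is the law of a first-order Markov chain of oracle outputs. Its transition matrix at each position may depend arbitrarily on the position and on all proxy scores. Independent labels are a special case.

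### 2.2 Examples

**Lane occupancy.** The oracle reports whether a lane is blocked. The state persists for many frames, and it is more likely to switch when a motion score is high.

**Unknown calibration with shifts.** There are $q$ states. The transition matrix depends on which of $K$ proxy strata contains the record, and the matrices change at up to $S$ unknown times. Rounding probabilities to multiples of $1/(qn^2)$ moves the law by at most $1/n$ in total variation, and so changes expected costs by at most one call. This continuous family is thus covered by a finite one with $\log|\mathcal M|=O((S+1)Kq^2\log(nq))$.

### 2.3 Query Formalism

Calling the oracle on record $i$, or *reading* $i$, returns a state $x_i$ in a finite set $\mathcal X$. The statistic $f:\mathcal X\to[0,1]$ attains both $0$ and $1$, and the target is $Y=\sum_{i=1}^n f(x_i)$. We assume $1/n\le\varepsilon\le1/10$ and $0<\delta\le 1/10$, and write $\eta=\varepsilon n$.

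An algorithm with output $F$ is **$(\varepsilon,\delta)$-valid** if $\Pr(|F-Y|\le\eta)\ge1-\delta$ for every $x\in\mathcal X^n$. *Valid* alone means $(\varepsilon,1/10)$-valid.

For a law $P$, let $\mathrm{OPT}_P$ be the infimum, over valid algorithms, of the expected number of reads when $x\sim P$. These algorithms may be adaptive, biased and tailored to $P$. They have random access and unlimited computation.

## 3 BridgeSum Description and Query Processing

### 3.1 Background and Algorithm Intuition

Reading one record of a Markov chain makes the two sides conditionally independent. Repeated bisection therefore writes $Y$ as a model prediction plus orthogonal corrections, one for each midpoint. We sample these corrections and weight them by inverse probabilities, as in randomized multilevel Monte Carlo [5] and augmented inverse probability weighting [6].

A midpoint with little variance may still be worth reading, because it may reveal where the variance lies. We therefore rank it by the best rate of variance per call that can be obtained by starting there. This rate is a Gittins index.

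### 3.2 BridgeSum Algorithm

**Setting parameters.** Given a finite family $\mathcal M$ of models, put

$$\ell=\lceil\log_2 n\rceil,\qquad D=\ell+\log_2|\mathcal M|,\qquad \Gamma=\ell^{3/2}\sqrt D/\varepsilon .$$

If $D>\varepsilon^{-2}$, we use $O(\varepsilon^{-2}\log(1/\delta))$ uniform samples. Otherwise, if $\eta<8\sqrt{\ell D}$, we read everything. Both cases satisfy Theorem 1 directly, and we exclude them from now on.

Let $h=2^L\ge2$ be the largest power of two not exceeding $\eta/(4\sqrt{\ell D})$. Let $B=\lceil (n+1)/h\rceil$, and let $\kappa$ be the least nonnegative integer with $2^\kappa\ge nLh/\eta^2$. Substitution gives

$$L\le\ell,\quad Lh\le\frac\eta4,\quad Lh^2D\le\frac{\eta^2}{16},\quad Bh\le 2n,\quad BL+L2^\kappa D=O(\Gamma),\quad BL2^\kappa=O\Big(\frac{\ell^2}{\varepsilon^2}\Big).\tag{1}$$

**Bisection trees.** Add dummy records at positions $0$ and $n+1,\dots,Bh$, with a fixed state of value $0$. The multiples of $h$ are *anchors*, and $G$ denotes their states. The $h-1$ positions between consecutive anchors form a *block*. We arrange each block as a complete binary search tree with $L$ levels.

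A node $i$ has depth $d_i\in\{1,\dots,L\}$. Its subtree is an interval $I_i$ with

$$2^{-d_i}h\le|I_i|<2^{1-d_i}h.$$

Its *path* runs from the root to $i$, inclusive. Its *history* $\mathcal H_i$ consists of $G$ and the states of its proper ancestors. The history includes the two states adjacent to $I_i$.

Under a model, the states in $I_i$ are independent of all other states given $\mathcal H_i$. So, given $G$, the stream can be generated from the roots down by kernels $K_i(\cdot\mid\mathcal H_i)$ that depend only on the two adjacent states. We fix $K_i$ arbitrarily when that pair has probability zero. Each model then defines a conditional law for every $G$. Unless stated otherwise, $G$ is fixed and expectations refer to this law.

Define

$$Y_i=\sum_{j\in I_i}f(x_j),\qquad m_i=\mathbb E[Y_i\mid\mathcal H_i],$$

$$\Delta_i=f(x_i)+\sum_{c\text{ child of }i}m_c-m_i,\qquad v_i=\mathbb E[\Delta_i^2\mid\mathcal H_i].$$

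Ordered by depth, the $\Delta_i$ are martingale differences under the model. On every stream, whether or not it follows the model,

$$\sum_{j\in I_i}\Delta_j=Y_i-m_i,\qquad|\Delta_i|\le|I_i|,\qquad v_i\le|I_i|^2/4\le4^{-d_i}h^2.\tag{2}$$

**Designs.** A *design* gives each node a probability $\pi_i\in[0,1]$ that is a function of $\mathcal H_i$ and does not exceed its parent's probability. With $0\cdot\infty=0$, the cost and variance of a design under $P$ are

$$C_P(\pi)=\mathbb E\sum_i\pi_i,\qquad V_P(\pi)=\mathbb E\sum_i v_i\Big(\frac1{\pi_i}-1\Big).$$

Let $N^*(P,G)=\min\{C_P(\pi):V_P(\pi)\le\eta^2\}$.

**The index rule.** Working up from the leaves, define for $t\ge0$

$$A_i(t)=v_i-t+\mathbb E\Big[\sum_{c\text{ child of }i}\max\{0,A_c(t)\}\,\Big|\,\mathcal H_i\Big].$$

This function is continuous and strictly decreasing. It is nonnegative at $0$ and tends to $-\infty$. Its unique zero $\gamma_i$ is the *index* of $i$. Let $g_i$ be the smallest index on the path of $i$, and set

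$$\pi_i^\lambda=\min\big\{1,\sqrt{g_i/\lambda}\big\}.\tag{3}$$

For a one-node tree, $g_i=v_i$, and (3) is Neyman's rule.

**Rounding.** To round a design, first round each positive $\pi_i$ up to a power of two. Then clip each probability to $[2^{-d_i},\min\{1,2^{\kappa-d_i}\}]$. The result is a *regular* design: $\pi_i=2^{-k_i}$, where the integers $k_i$ are nondecreasing along paths and

$$\max\{0,d_i-\kappa\}\le k_i\le d_i .$$

The lower clip plays the role of InQuest's defensive samples. The upper clip keeps the reservoir small.

**One run.** Give every node $j$ an independent fair sign $s_j=\pm1$. Let $w_i$ be the product of $1+s_j$ over the first $k_i$ nodes $j$ on the path of $i$. Read $i$ exactly when $w_i>0$, and return

$$Z=\sum_{\text{anchors }i}f(x_i)+\sum_{\text{roots }i}m_i+\sum_iw_i\Delta_i .$$

If $w_i=0$, all descendants of $i$ also have weight zero, so the run can proceed from the roots down. On a fixed stream, node $i$ is read with probability $\pi_i$.

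**Formal description.** Put $c_0=1/1296$ and $R_t=2^t\lceil2c_0^{-2}\ln(8/\delta)\rceil$. Let $t^*$ be the least integer $t\ge0$ with $(\delta/8)^{2^t}\le\varepsilon$. A *replicate* is the average of $376/c_0$ independent runs.

> **Algorithm 1: BridgeSum**
>
> 1. Draw all random choices in advance. During the pass, keep the anchors and the records needed in steps 2 and 5. Also keep each node $i$ whose first $\max\{0,d_i-\kappa\}$ path signs are all $+1$ in some run.
> 2. *Pilot.* Read the anchors. In each block, read the path of one uniformly random node.
> 3. *Allocate.* Choose $\hat P\in\mathcal M$ to maximize the likelihood of the pilot paths given $G$. Compute a design (3) attaining $N^*(\hat P,G)$, and round it. All runs use this design and the predictions $m_i$ of $\hat P$.
> 4. *Certify.* For $t=0,\dots,t^*$, compute $R_t$ fresh replicates. Let $Z_{\rm lo}$ and $Z_{\rm hi}$ be the $\lceil c_0R_t\rceil$-th smallest and largest. If $Z_{\rm hi}-Z_{\rm lo}\le\eta$, return their midpoint.
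> 5. *Fall back.* Return $n$ times the mean of $f$ over $\lceil\ln(4/\delta)/(2\varepsilon^2)\rceil$ independent uniform records.

Oracle outputs are cached, so there are never more than $n$ calls.

## 4 Theoretical Analysis

**Theorem 1.** *Let $\mathcal M$ be a finite family of Markov models, in the setting of Section 2.3.*

*(a) BridgeSum is $(\varepsilon,\delta)$-valid.*

*(b) For every $P\in\mathcal M$, its expected number of oracle calls on $x\sim P$ is*

$$O\Big(\log\frac1\delta\cdot\Big(\ell\cdot\mathrm{OPT}_P+\frac{\ell^{3/2}\sqrt D}{\varepsilon}\Big)\Big).$$

*(c) It makes one pass and keeps $O(\ell^2\varepsilon^{-2}\log\frac1{\varepsilon\delta})$ raw records in expectation. Given the transition matrices, it uses a number of real arithmetic operations polynomial in $n$, $|\mathcal X|$, $|\mathcal M|$ and $\log(1/\delta)$.*

The constants in (b) are absolute. In particular, they do not depend on the number of states, on mixing times, or on the smallest transition probability.

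We first solve the allocation problem, then bound all valid algorithms from below, and finally analyze Algorithm 1.

### 4.1 Notation and Preliminaries

**Scaling and rounding.** For $t\ge1$, the design $\min\{1,t\pi\}$ has cost at most $tC_P(\pi)$ and variance at most $V_P(\pi)/t$. We call this *scaling*. The rounded version $\bar\pi$ of a design satisfies

$$C_P(\bar\pi)\le2C_P(\pi)+BL,\qquad V_P(\bar\pi)\le V_P(\pi)+\eta^2.\tag{4}$$

The first bound follows from $\bar\pi_i\le2\pi_i+2^{-d_i}$. For the second, only the upper clip can add variance. By (2), it adds at most $\mathbb E\sum_iv_i2^{d_i-\kappa}\le BLh^22^{-\kappa-1}\le\eta^2$.

**Lemma 1.** *Let $X$ be a sum of independent variables, each confined to an interval of length at most $\eta$. If $\Pr(|X-F|\le\eta)\ge1/2$ for a constant $F$, then $X$ has standard deviation $\sigma\le6\eta$, and $|\mathbb EX-F|\le13\eta$.*

*Proof.* Assume $\sigma>0$. By the Berry–Esseen theorem, whose constant is below $1$, the distribution function of $X$ is within $\eta/\sigma$ of the matching Gaussian one. Hence

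$$\frac12\le\frac{2\eta}{\sigma\sqrt{2\pi}}+\frac{2\eta}\sigma\le\frac{3\eta}\sigma .$$

By Chebyshev's inequality, $|X-\mathbb EX|\le2\sigma$ with probability at least $3/4$. This event must meet $\{|X-F|\le\eta\}$. ∎

### 4.2 Optimal Allocation with Perfect Information

**Proposition 1.** *For every $\lambda>0$, the design $\pi^\lambda$ minimizes $V_P(\pi)+\lambda C_P(\pi)$ over all designs. For some $\lambda$, it attains $N^*(P,G)$.*

*Proof.* Consider rules that select an ancestor-closed set of nodes, where the selection of $i$ is determined by $\mathcal H_i$. Fix $t>0$, and let selecting $i$ earn $v_i-t$. By induction from the leaves, the best expected reward in the subtree of $i$, once its parent is selected, is $\max\{0,A_i(t)\}$. So selecting $\{i:g_i>t\}$ is optimal.

For any design,

$$v_i\Big(\frac1{\pi_i}-1\Big)+\lambda\pi_i=\int_0^1\frac{v_i-(v_i-\lambda u^2)\mathbf 1\{\pi_i>u\}}{u^2}\,du .$$

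For each $u$, the set $\{i:\pi_i>u\}$ is a selection rule. Also $\{i:\pi_i^\lambda>u\}=\{i:g_i>\lambda u^2\}$. After summing over $i$ and taking expectations, $\pi^\lambda$ therefore minimizes the integrand for every $u$ at once.

If all $v_i$ vanish almost surely, then $\pi^\lambda$ has zero cost and variance. Otherwise $V_P(\pi^\lambda)$ is finite and continuous in $\lambda$, vanishes for small $\lambda$, and tends to infinity. Choose $\lambda$ so that it equals $\eta^2$. By the first claim, no design with variance at most $\eta^2$ is cheaper. ∎

### 4.3 Every Valid Algorithm Yields a Design

**Theorem 2.** *For every Markov model $P$, $\ \mathbb E_G\,N^*(P,G)=O(L\cdot\mathrm{OPT}_P+BL)$.*

We use the algorithm's own reading probabilities as a design. If that design had large variance, we could change the stream's law where the algorithm rarely looks. This would move the answer without the algorithm noticing.

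*Proof.* Fix a valid algorithm, and let $N$ be its number of reads. Fix a value of $G$ with positive probability. Give the algorithm the anchors for free, and make it read all unread ancestors of a node, from the top down, before reading the node. It now reads at most $LN$ tree nodes. Its *transcript* $T$ consists of its random seed and everything it reads.

**Step 1: the design.** Let $p_i=\Pr(i\text{ is read}\mid\mathcal H_i)$, with $p_i=0$ on histories of probability zero.

Before reading $i$, the algorithm reads nothing in $I_i$. So the event that it reads $i$ depends only on the seed and on states outside $I_i$. By the Markov property, this event is independent of $x_i$ given $\mathcal H_i$. For a child $c$ of $i$, it follows that

$$p_c\le\Pr(i\text{ is read}\mid\mathcal H_c)=p_i .$$

Hence $\pi_i=\min\{1,\max\{40p_i,2^{-d_i}\}\}$ is a design, and its cost is at most $40L\,\mathbb E[N\mid G]+BL$. Put

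$$W=\mathbb E\sum_i\mathbf 1\{\pi_i<1\}\frac{v_i}{\pi_i}\ \ge\ V_P(\pi).$$

We claim that $W\le15000\eta^2$. Scaling by $15000$ and averaging over $G$ then proves the theorem. Suppose instead that $W>15000\eta^2$.

**Step 2: a second law.** Set $\theta=108\eta/W$ and $a_i=\theta\,\mathbf 1\{\pi_i<1\}/\pi_i$. By (1) and (2),

$$|a_i\Delta_i|\le2\theta h\le\frac1{2L}.$$

Let $Q$ generate the stream from the roots down, with the same $G$ and the kernels $(1+a_i\Delta_i)K_i$. These are probability kernels because $\Delta_i$ has conditional mean zero under $P$. The law $Q$ need not be Markov in time, but validity applies to it.

Under either law, each newly read state follows its kernel. Given $T$, the unread nodes form independent full subtrees that also follow their kernels.

**Step 3: the transcripts are close.** Use the chain rule and the bound $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$. Since $p_i\le\pi_i/40$ whenever $a_i\ne0$,

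$$\mathrm{KL}(P_T\,\|\,Q_T)\le\mathbb E_P\sum_ip_ia_i^2v_i\le\frac{\theta^2W}{40}\le\frac1{50}.$$

By Pinsker's inequality, the two laws of $T$ are within $1/10$ in total variation.

**Step 4: the answers are far apart.** Let $U=\sum_ia_iv_i$, so that $\mathbb E_PU=\theta W=108\eta$. The blocks contribute independently to $U$, and by (2) each contribution lies in $[0,\theta Lh^2/2]$. Thus

$$\operatorname{Var}_PU\le\theta^2Lh^2W/2\le(\theta W/40)^2 .$$

The read nodes contribute at most $\theta W/40$ to $\mathbb E_PU$. So the contribution $U'$ of the unread nodes satisfies $\mathbb E_P|U'-\theta W|\le\theta W/20$. By the inequalities of Jensen and Markov, $\mathbb E_P[U'\mid T]\ge54\eta$ with $P$-probability at least $9/10$.

By (2), $Y$ equals $\sum_i\Delta_i$ plus a function of $G$. Moreover, $\mathbb E_Q[\Delta_i\mid\mathcal H_i]=a_iv_i\ge0$. Given $T$, the likelihood ratio of $Q$ to $P$ on any one history $\mathcal H_i$ is at least $(1-\frac1{2L})^L\ge\frac12$. Therefore, with $P$-probability at least $9/10$,

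$$\mathbb E_Q[Y\mid T]-\mathbb E_P[Y\mid T]=\mathbb E_Q[U'\mid T]\ge\tfrac12\mathbb E_P[U'\mid T]\ge27\eta .\tag{5}$$

**Step 5: contradiction.** Call $T$ *good* for a law if the conditional probability of $|F-Y|\le\eta$ given $T$ is at least $1/2$. By validity and Markov's inequality, each law gives probability at least $0.8$ to its own good transcripts. By Step 3, $T$ is good for $Q$ with $P$-probability at least $0.7$.

Some transcript is therefore good for both laws and satisfies (5). Given this transcript, $F$ is constant. Under either law, $Y$ is a constant plus independent subtree totals, each of range at most $h\le\eta$. Lemma 1 puts both conditional means within $13\eta$ of $F$, which contradicts (5). ∎

### 4.4 BridgeSum Is Valid on Every Stream

In this subsection the stream, the regular design and the predictions are fixed. Only the signs are random.

Let $\xi_j$ indicate that all proper ancestors of $j$ have sign $+1$; we then call $j$ *alive*. Let $\Lambda_j$ be the set of topmost nodes $i\in I_j$ with $k_i\ge d_j$, and put

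$$r_j=2^{d_j-1}\sum_{i\in\Lambda_j}(Y_i-m_i).$$

The subtrees rooted in $\Lambda_j$ are disjoint subsets of $I_j$, so $|r_j|\le h$.

**Lemma 2.** *The error $e=Z-Y$ of a run equals $\sum_js_j\xi_jr_j$. It has mean zero and variance $\sigma^2=\sum_j2^{1-d_j}r_j^2$, to which each block contributes at most $Lh^2$. Moreover,*

$$\mathbb Ee^4\le81(\sigma^4+L^2h^2\sigma^2).\tag{6}$$

*Inequality (6) also holds for a replicate, with $\sigma^2$ its variance.*

*Proof.* By (2), $e=\sum_i(w_i-1)\Delta_i$. Telescoping the product gives

$$w_i-1=\sum_js_j\xi_j2^{d_j-1},$$

where $j$ runs over the first $k_i$ nodes on the path of $i$. Exchange the two sums. The set $\{i\in I_j:k_i\ge d_j\}$ is the union of the subtrees rooted in $\Lambda_j$, so (2) gives the stated form. Ordered by depth, the terms are martingale differences, and $\Pr(\xi_j=1)=2^{1-d_j}$. This gives the mean and variance.

Burkholder's inequality [7] bounds the $L^4$ norm of a martingale started at zero by three times that of its square function. Thus $\mathbb Ee^4\le81\,\mathbb E(\sum_j\xi_jr_j^2)^2$. Pairs of nodes in different blocks contribute at most $\sigma^4$ to the last expectation.

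An alive node has, on average, one alive descendant at each deeper level. Condition on $j$ being alive. Its subtree then has at most $L$ alive nodes on average. The same holds for each proper ancestor of $j$ taken together with that ancestor's other subtree. So the block has at most $L^2$ alive nodes on average, and pairs within blocks contribute at most $L^2h^2\sigma^2$.

A replicate has the same form, with more independent blocks and smaller coefficients. ∎

**Proof of Theorem 1(a).** Condition on the pilot, and let $e$ be a replicate's error, with variance $\sigma^2$. We claim that

$$\Pr(e\le\eta/2)\ge2c_0,\qquad\Pr(e\ge-\eta/2)\ge2c_0 .$$

If $\sigma<\eta/4$, this follows from Chebyshev's inequality. Otherwise $\sigma\ge Lh$, so $\mathbb Ee^4\le162\sigma^4$, and Hölder's inequality gives $\mathbb E|e|\ge\sigma/\sqrt{162}$. Since $e$ has mean zero, Cauchy–Schwarz gives $\mathbb E|e|/2\le\sigma\sqrt{\Pr(e<0)}$. Hence $\Pr(e<0)\ge1/648=2c_0$. The other side is symmetric.

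By Hoeffding's inequality, round $t$ has $Z_{\rm lo}\le Y+\eta/2$ and $Z_{\rm hi}\ge Y-\eta/2$, except with probability $2(\delta/8)^{2^t}$. When both hold, a returned midpoint is within $\eta$ of $Y$. These failure probabilities sum to at most $\delta/2$. By Hoeffding's inequality, step 5 fails with probability at most $\delta/2$. ∎

### 4.5 Cost Without Knowing the Model

**Theorem 3.** *For every $P\in\mathcal M$, BridgeSum makes $O\big(\log(1/\delta)\,(\mathbb E_GN^*(P,G)+\Gamma)\big)$ oracle calls in expectation on $x\sim P$.*

Theorems 2 and 3, together with (1), give Theorem 1(b).

The pilot sees too little to learn the law of the whole stream. We show that learning the laws of single paths is enough.

Fix $G$. Let $P_b$ be the law under $P$ of the pilot observation in block $b$. This observation is a uniform node $u$ together with the states on its path. Write $\mathrm{Hel}^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, and call two models $P,Q$ *close* if

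$$\sum_b\mathrm{Hel}^2(P_b,Q_b)\le2D .$$

We use two standard facts of the kind collected in [8]. For a function $0\le\psi\le A$, a variable $y\in[0,1]$ and a statistic $\Phi$,

$$\mathbb E_p\psi\le2\mathbb E_q\psi+2A\,\mathrm{Hel}^2(p,q),\tag{7}$$

$$\mathbb E_p\big(\mathbb E_p[y\mid\Phi]-\mathbb E_q[y\mid\Phi]\big)^2\le4\,\mathrm{Hel}^2(p,q).\tag{8}$$

Inequality (7) follows from $p\le2q+2(\sqrt p-\sqrt q)^2$.

For (8), let $p'$ draw $\Phi$ from $p$ and the rest from any version of $q(\cdot\mid\Phi)$. Data processing gives $\mathrm{Hel}(p',q)\le\mathrm{Hel}(p,q)$, so $\mathrm{Hel}(p,p')\le2\,\mathrm{Hel}(p,q)$. Now $\mathrm{Hel}^2(p,p')$ is the $p$-average of the squared Hellinger distance between the conditional laws. That distance bounds their total variation distance, which gives (8).

**Lemma 3.** *Let $P,Q$ be close and let $\pi$ be regular. Let $Z^P$ and $Z^Q$ be runs with design $\pi$ and the same signs, using the predictions of $P$ and $Q$ respectively. Then*

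$$C_P(\pi)\le2C_Q(\pi)+O(\Gamma),\qquad V_P(\pi)\le4V_Q(\pi)+3\eta^2,\qquad\mathbb E_P(Z^Q-Z^P)^2\le\eta^2/2 .$$

*Proof.* **Sums over nodes.** Suppose $\phi_i\ge0$ depends only on the states on the path of $i$. Then

$$\sum_{i\text{ in block }b}\phi_i=\mathbb E_u\psi,\qquad\text{where }\psi=(h-1)\sum_{i\text{ on the path of }u}\frac{\phi_i}{|I_i|}.$$

The function $\psi$ depends only on the pilot observation, so (7) applies in each block. For $\phi_i=\pi_i$ we have $\psi\le L2^\kappa$, which gives the cost bound by (1). For $\phi_i=(\Delta_i^Q)^2(1/\pi_i-1)$ we have $\psi\le2Lh^2$, which gives

$$\mathbb E_P\sum_i(\Delta_i^Q)^2(1/\pi_i-1)\le2V_Q(\pi)+8Lh^2D.\tag{9}$$

**Prediction errors.** Put $\beta_i=m_i^P-m_i^Q$. A *stopping line* is a random set $\Lambda$ of nodes, none a proper ancestor of another, in which the membership of $i$ is determined by $\mathcal H_i$.

In each block, let $\Phi$ record the node $i\in\Lambda$ on the path of $u$, together with $\mathcal H_i$, or record that there is none. Given the stream, a node $i\in\Lambda$ is recorded with probability $|I_i|/(h-1)$. Given $\Phi=(i,\mathcal H_i)$, the node $u$ is uniform on $I_i$. So under each model, $f(x_u)$ has conditional mean $m_i/|I_i|$. Applying (8) and summing over blocks gives

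$$\mathbb E_P\sum_{i\in\Lambda}\frac{\beta_i^2}{|I_i|}\le8hD.\tag{10}$$

**Variance.** Centering at $m_i^Q$ in place of the true conditional mean can only increase a second moment. Thus, with $c$ running over the children of $i$,

$$v_i^P\le\mathbb E_P\Big[\Big(\Delta_i^Q+\sum_c\beta_c\Big)^2\,\Big|\,\mathcal H_i\Big]\le\mathbb E_P\Big[2(\Delta_i^Q)^2+4\sum_c\beta_c^2\,\Big|\,\mathcal H_i\Big].$$

We have $1/\pi_i\le2^{d_i}\le h/|I_c|$, and each level is a stopping line. By (9) and (10),

$$V_P(\pi)\le4V_Q(\pi)+48Lh^2D\le4V_Q(\pi)+3\eta^2 .$$

**The two runs.** By the representation in Lemma 2 and Cauchy–Schwarz,

$$\mathbb E_{\rm signs}(Z^Q-Z^P)^2=\sum_j2^{d_j-1}\Big(\sum_{i\in\Lambda_j}\beta_i\Big)^2\le h\sum_j\sum_{i\in\Lambda_j}\frac{\beta_i^2}{|I_i|}.$$

For each depth $d$, the sets $\Lambda_j$ with $d_j=d$ partition the topmost nodes with $k_i\ge d$. Those nodes form a stopping line. By (10), the expectation under $P$ is at most $8Lh^2D\le\eta^2/2$. ∎

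**Proof of Theorem 3.** Fix $P$ and $G$, and write $N^*=N^*(P,G)$. For $Q\in\mathcal M$, let $\pi^Q$ be the design that step 3 would compute for $Q$. By (4),

$$V_Q(\pi^Q)\le2\eta^2,\qquad C_Q(\pi^Q)\le2N^*(Q,G)+BL .$$

Let $c_Q(x)=\sum_i\pi_i^Q$ and $\sigma_Q^2(x)$ be the expected number of tree reads and the variance of a run based on $Q$, on the fixed stream $x$.

**Close models are good on average.** Let $Q$ be close to $P$. Apply Lemma 3 to $\pi^P$ with the roles of the models exchanged. This gives $V_Q(\pi^P)\le11\eta^2$ and $C_Q(\pi^P)=O(N^*+\Gamma)$. Scaling by $11$ yields $N^*(Q,G)=O(N^*+\Gamma)$.

Now apply Lemma 3 to $\pi^Q$. It gives $\mathbb E_Pc_Q=O(N^*+\Gamma)$ and $V_P(\pi^Q)\le11\eta^2$. For fixed signs, the terms $(w_i-1)\Delta_i^P$ are martingale differences under $P$. Averaging over the signs shows that $\mathbb E_P(Z^P-Y)^2=V_P(\pi^Q)$. Therefore

$$\mathbb E_P\sigma_Q^2\le2V_P(\pi^Q)+2\,\mathbb E_P(Z^Q-Z^P)^2\le23\eta^2 .$$

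**Close models are good simultaneously.** If $X$ is a sum of independent variables in $[0,A]$, then $\mathbb E\exp(X/A)\le\exp(2\,\mathbb EX/A)$. Hence $\Pr(X\ge2\,\mathbb EX+AD)\le \exp(-D)$.

Both $\sigma_Q^2$ and $c_Q$ are such sums over blocks, with $A=Lh^2$ and $A=L2^\kappa$ respectively. So each close $Q$ satisfies

$$\sigma_Q^2(x)\le47\eta^2,\qquad c_Q(x)=O(N^*+\Gamma),\tag{11}$$

except with probability $2\exp(-D)$.

**The chosen model is close.** Pilot observations are independent across blocks. Let $Q$ be a model that is not close to $P$, and apply Markov's inequality to the square root of the likelihood ratio. The probability that $Q$ has likelihood at least that of $P$ is at most

$$\prod_b\big(1-\tfrac12\mathrm{Hel}^2(P_b,Q_b)\big)\le \exp(-D).$$

By a union bound, $\hat P$ satisfies (11) except with probability $2|\mathcal M|\exp(-D)\le2/n$. The exceptional event adds at most two calls in expectation.

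**Stopping.** When (11) holds for $\hat P$, a replicate has variance at most $c_0\eta^2/8$. It misses $Y$ by more than $\eta/2$ with probability at most $c_0/2$. Round $t$ stops if fewer than $c_0R_t$ replicates miss. By Hoeffding's inequality, it fails to stop with probability at most $(\delta/8)^{2^t}$.

The rounds use independent signs, so step 4 costs $O(\log(1/\delta)(N^*+\Gamma))$ in expectation. Step 5 is reached with probability at most $\varepsilon$, and so contributes $O(\log(1/\delta)/\varepsilon)$. The pilot costs $O(BL)$. Averaging over $G$ finishes the proof. ∎

**Proof of Theorem 1(c).** Since $k_i\ge d_i-\kappa$, step 1 keeps every record that a run can read. Each run accounts for at most $\sum_i2^{\kappa-d_i}\le BL2^\kappa$ kept records in expectation, and there are $O(\log\frac1{\varepsilon\delta})$ runs. The reservoir bound follows from (1).

The quantities $m_i$, $v_i$ and $A_i$ depend only on the two states adjacent to $I_i$. Each $A_i$ is piecewise linear, and its breakpoints are among the at most $h|\mathcal X|^2$ possible indices of its descendants. The joint law of $g_i$ and the adjacent states therefore has polynomial support, and it can be computed from the roots down. Finally, $V_P(\pi^\lambda)$ is piecewise linear in $\sqrt\lambda$ with polynomially many pieces, so $\lambda$ can be found exactly. ∎

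## 5 Analytical Evaluation

We first examine which features of Theorem 1 are necessary, and then compare BridgeSum with designs fixed in advance. Except in Proposition 2(a), we take $\mathcal X=\{0,1\}$ and $f(x)=x$. We write $c$ and $C$ for sufficiently small and sufficiently large absolute constants.

**The cell bound.** Suppose that, given some revealed information, the window consists of $M$ independent cells of length at most $\eta$. Suppose also that any $\lceil M/2\rceil$ cells have total variance above $36\eta^2$. Then a valid algorithm reads from more than $M/2$ cells with probability at least $0.8$.

To see this, take a transcript that touches at most $M/2$ cells, and reveal those cells fully. By Lemma 1, the conditional error probability exceeds $1/2$. Such transcripts therefore have probability at most $0.2$.

### 5.1 Limits on Improving Theorem 1

**Proposition 2.**

*(a) $\mathrm{OPT}_P\ge0.08/\varepsilon$ for every $P$. Hence BridgeSum is $O(\log^2n)$-competitive when $\delta$ is constant and $|\mathcal M|\le n^{O(1)}$.*

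*(b) Let $C\le J\le c\varepsilon^{-2}$ and $n\ge C\varepsilon^{-2}$. There is a Markov family with $\log|\mathcal M|=O(J\log(1/\varepsilon))$ in which every member has $\mathrm{OPT}_P=O(1/\varepsilon)$, yet every valid algorithm costs $\Omega(\sqrt J/\varepsilon)$ on some member.*

*(c) Let $n\ge C\varepsilon^{-4}$ be even. There is a family of $n/2$ non-Markov laws in which every member has $\mathrm{OPT}_P=O(1/\varepsilon)$, yet every valid algorithm costs $\Omega(\varepsilon^{-2})$ on some member.*

*Proof.* (a) Fix $x$. By symmetry, assume that at least $n/2$ records have value at most $1/2$. Change a random set of $\lfloor4\eta\rfloor+1$ of them to value $1$. This raises $Y$ by more than $2\eta$. So a valid algorithm running on $x$ must read a member of the set with probability at least $0.8$. Each read does so with probability at most $10\varepsilon$.

(b) Take $M=\lfloor\sqrt J/(30\varepsilon)\rfloor$ cells of length $\lfloor n/M\rfloor\le\eta$, and set any leftover records to zero. Independently make each cell all ones with probability $J/M\le1/2$, and all zeros otherwise. Half of the cells have total variance at least $Jn^2/(16M^2)>36\eta^2$, so the cell bound applies.

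Let $\mathcal M$ consist of the point masses on patterns with at most $2J$ nonzero cells. The stream has such a pattern with probability at least $1/2$. So the algorithm's expected cost on some member is at least $0.15M$.

For a known pattern, compare $O(1/\varepsilon)$ random records with it. Return the known total if they all agree, and use uniform sampling otherwise. This guess-and-verify algorithm, which appears in [9], is valid.

(c) Let the first half of the window be independent fair bits. Let the second half be their complement, shifted cyclically by $t\in\{1,\dots,n/2\}$. If $t$ is known, guess-and-verify applied to matched pairs costs $O(1/\varepsilon)$.

If $t$ is uniform, the first $N$ reads look like independent fair bits until they include a matched pair. This happens with probability $O(N^2/n)$. On independent fair bits, a valid algorithm makes more than $c\varepsilon^{-2}$ reads with probability at least $1/2$. Indeed, by Pinsker's inequality, that many reads cannot distinguish mean $1/2$ from mean $1/2+4\varepsilon$. ∎

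### 5.2 The Value of Temporal Dependence

The simplest model of a video predicate switches on and off at random.

**Proposition 3.** *Let $P$ start from a fair bit and flip at each step with probability $\alpha=J/n$, where $C\le J\le c\varepsilon^{-2}$ and $n\ge C\varepsilon^{-2}$.*

*(a) $\mathrm{OPT}_P=\Omega\big(1/\varepsilon+(J/\varepsilon)^{2/3}\big)$.*

*(b) With $\mathcal M=\{P\}$ and $\delta=1/10$, BridgeSum costs $O\big(\ell^2/\varepsilon+(J/\varepsilon)^{2/3}\big)$.*

*(c) A valid algorithm that chooses $N$ records before seeing any label in the window needs $N=\Omega(\sqrt J/\varepsilon)$.*

*Proof.* Consider a gap of $z$ transitions with known endpoints, and let $\tau^2$ be the conditional variance of its total. Always $\tau\le z$. If the endpoints agree, the conditional probability of any flip is at most $(\alpha z)^2$, so $\tau\le\alpha z^2$.

For $4\le z\le1/\alpha$, these bounds are tight up to constants. If the endpoints differ, then with constant probability there is a single, uniformly placed flip, so $\tau=\Omega(z)$. If they agree, there is no flip with constant probability. With probability $\Omega(\alpha^2z^2)$ there are exactly two flips at least $z/2$ apart. So $\tau=\Omega(\alpha z^2)$.

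(a) By Proposition 2(a), we may assume $(J/\varepsilon)^{2/3}\ge C/\varepsilon$. For a small constant $c_1$, cut the window into $M\approx c_1(J/\varepsilon)^{2/3}$ nearly equal cells, and reveal their endpoints. The cells have length at most $\min\{\eta,1/\alpha\}$. Half of them have total variance $\Omega(J^2n^2/M^3)=\Omega(\eta^2/c_1^3)$. The cell bound applies.

(b) Let $\tau_i^2=\operatorname{Var}(Y_i\mid\mathcal H_i)$ and $z_0=n(\varepsilon/J)^{2/3}$. Call $i$ *small* if $|I_i|<z_0$, and put $S=\mathbb E[\sum_{i\text{ small}}\tau_i\mid G]$.

On each level, the number of nodes with differing endpoints is at most the number of flips. At most two nodes that contain real records have a dummy endpoint. So a level with gap length $z$ has $\sum_i\tau_i=O(z(J+\text{number of flips}))$. Summing geometrically over levels gives $\mathbb E_GS^2=O(J^2z_0^2)$.

Set $\rho_i=\min\{1,S\tau_i/\eta^2\}$ for small nodes and $\rho_i=1$ otherwise. Let $\pi_i$ be the minimum of $\rho_j$ over the path of $i$. Then $1/\pi_i-1\le\sum_j(1/\rho_j-1)$ over that path, and $\sum_{i\in I_j}\mathbb E[v_i\mid\mathcal H_j]=\tau_j^2$. Hence

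$$V_P(\pi)\le\mathbb E\sum_j\tau_j^2(1/\rho_j-1)\le\eta^2,\qquad C_P(\pi)\le O(n/z_0)+S^2/\eta^2 .$$

So $\mathbb E_GN^*(P,G)=O((J/\varepsilon)^{2/3})$, and Theorem 3 applies.

(c) Suppose $N\le M=c_1\sqrt J/\varepsilon$ for a small constant $c_1$. Also reveal a grid of spacing $z=\lfloor n/M\rfloor\le\min\{\eta,1/\alpha\}$. Then $\Omega(M)$ of the resulting gaps have length between $z/8$ and $z$. Each has differing endpoints, independently, with probability $\Omega(\alpha z)$. With probability at least $1/2$, $\Omega(J)$ of them do.

The conditional variance of $Y$ is then $\Omega(Jz^2)=\Omega(\eta^2/c_1^2)$. By Lemma 1, the overall error probability is at least $1/4$, which contradicts validity. ∎

Part (c) covers every choice of strata and allocation made before a window's labels are seen, which is how InQuest operates within a segment. For $J=\varepsilon^{-1/2}$ and $n$ polynomial in $1/\varepsilon$, all such designs need $\Omega(\varepsilon^{-5/4})$ calls. BridgeSum needs $O(\varepsilon^{-1}\log^2(1/\varepsilon))$.

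**A quadratic gap.** Let the stream consist of independent pairs, each equal to $01$ or $10$ with equal probability. This is a Markov model, and guess-and-verify gives $\mathrm{OPT}_P=O(1/\varepsilon)$. Any two records differ with probability at least $1/2$. So every fixed stratum with at least two records has expected finite-population variance at least $1/4$. Stratified simple random sampling with $N$ calls then estimates $Y/n$ with expected squared error at least $(1/N-1/n)/4$, whatever strata and allocation are fixed.

## 6 Related Work

**Aggregation with proxies.** BlazeIt [1] uses proxies as control variates. ABae [2] and InQuest [3] use them to stratify, and are analyzed against the best allocation on given strata. Carpentier and Munos [10] also learn the partition. Active inference [11], its recent without-replacement form [12], and Sigmoid-FTRL [13] adapt predictions and sampling probabilities. Their efficiency results compare against specified classes of designs. Our benchmark includes every valid algorithm, at the price of logarithmic factors and a Markov assumption on the cost side.

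**Instance-optimal estimation.** Dagum et al. [14] and Narayanan et al. [9] give instance-optimal mean estimators from independent samples. For additive error, the optimal cost is $\Theta(1/\varepsilon+\sigma^2/\varepsilon^2)$. Narayanan et al. also observe that instance optimality on individual ordered inputs is impossible, and so they disregard the order of the blocks they sample. These are the closest guarantees we know of. We keep the order and compete on each Markov law.

**Sampling dependent populations.** Godambe and Joshi [15] bound the expected variance of unbiased estimators for independent labels. Hájek [16] shows that, for convex correlograms, systematic sampling is optimal within a class of nonadaptive linear strategies. Thompson [17] introduced adaptive cluster sampling. We know of no earlier characterization, even up to logarithmic factors, of the optimal cost over all adaptive algorithms for general Markov populations.

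**Borrowed techniques.** Randomized telescoping sums appear in [5], and nested inverse probability corrections in [6]. Vihola [18] allows truncation to depend on the observed values. Rhee and Glynn [5] and Cui et al. [19] optimize deterministic truncation probabilities along a single sequence of levels. Proposition 1 is an adaptive, branching version of that problem. It uses the Gittins index [20] for branching bandits [21], and its running minimum is Weber's prevailing charge [22]. Certifying an answer from the spread of independent replicates follows the idea of the HulC [23].

## 7 Conclusion

When oracle outputs are Markov given the proxies, bisection with square-root index probabilities matches every valid algorithm for bounded sums, up to logarithmic factors. It runs in one pass and stays accurate when the model is wrong. Not knowing the model adds about $\sqrt{\log|\mathcal M|}/\varepsilon$ calls, which is necessary for some families up to logarithmic factors. It remains open whether the factor $\log n$ can be removed, whether large parametric families can be handled in polynomial time, and what holds for filtered averages and hidden Markov models.
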